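\documentclass[a4paper]{article}
\usepackage{amsfonts,amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\allowdisplaybreaks

\newcommand{\R}{\mathbf{R}}
\newcommand{\Z}{\mathbf{Z}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Pb}{\mathsf{P}}
\newcommand{\Var}{\mathsf{Var}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\eps}{\varepsilon}
\newcommand{\br}[1]{\langle #1\rangle}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\cas}{cas}
\DeclareMathOperator{\re}{Re}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{lem}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{rem}{Remark}[section]
\newtheorem{expl}{Example}[section]

\begin{document}
\begin{center}
\textbf{MINIMAX ESTIMATION AND EXACT RECOVERY\\ OF THE IMPULSE RESPONSE IN TWO-OUTPUT SYSTEMS}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
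\end{center}

\begin{abstract}
A linear time-invariant system with two outputs is driven by a Wiener process. One kernel is controlled and the other one, $H\in L_2(\R)$, is unknown. Both outputs are recorded during a time $T$. Cross-correlograms estimate $H$ at the rate $T^{-1/2}$. We show that this rate can always be improved, and we find the optimal one. If the Sobolev norm of $H$ outside $[-u,u]$ is at most $\rho(u)$, then the minimax risk in $C[a,b]$ lies between constant multiples of $T^{-1/2}\rho(\theta_2T)$ and $T^{-1/2}\rho(\theta_1T)$, for any $\theta_1<1/4<\theta_2$ and any non-increasing $\rho$. In particular, a kernel supported in $[-L,L]$ is recovered without error from one record if $T>4L$, and this is impossible if $T<4L$. A single estimator serves all $\rho$. We also construct confidence bands for $H$ which are computed from the data, keep their level for finite $T$, and adapt to the unknown decay of $H$.
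\end{abstract}

\section{Introduction}

A classical way to identify a linear ``black box'' is to feed it with white noise and to correlate what comes out with what went in. The result is an estimate of the impulse response function (IRF). The method needs no parametric model and applies even to unstable systems, whose IRF is square integrable but not integrable.

We work in the two-output model of (Blazhievska and Zaiats 2018, 2019). A standard Wiener process $W$ on $\R$ passes through two channels with real kernels $H,g\in L_2(\R)$:
\begin{equation}\label{model}
Y(t)=\int_{-\infty}^{\infty}H(t-s)\,dW(s),\qquad X(t)=\int_{-\infty}^{\infty}g(t-s)\,dW(s).
\end{equation}
The experimenter chooses $g$, records $X$ and $Y$ during a time $T$, and wants to know $H$. Blazhievska and Zaiats (2019) let $g$ approach the Dirac delta. Under an entropy condition they prove that the cross-correlogram of $X$ and $Y$, centred at its mean and multiplied by $\sqrt T$, converges weakly in $C[a,b]$ to a Gaussian process. They also bound the deviations of the cross-correlogram from its mean, in terms of the unknown $H$.

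Two questions lie behind this theory. How accurately does a record of length $T$ determine $H$? Can this accuracy be certified from the record itself? We answer both. The accuracy is governed by the tail
\begin{equation}\label{tail}
\rho_H(u)=\Big(\int_{|t|\ge u}\big(H(t)^2+H'(t)^2\big)\,dt\Big)^{1/2}
\end{equation}
at a quarter of the record length. On the class $\{H:\rho_H\le\rho\}$ the minimax risk $\mathcal R_T(\rho)$ in $C[a,b]$ satisfies
$$
c\,\frac{\rho(\theta_2T)}{\sqrt T}\le\mathcal R_T(\rho)\le C\,\frac{\rho(\theta_1T)}{\sqrt T}\qquad\text{whenever }\ \theta_1<\tfrac14<\theta_2 .
$$
For the sinc-kernel, an example in the 2019 paper, the error falls from $T^{-1/2}$ to $T^{-1}$. For exponentially decaying kernels it is exponentially small, and we find the exponent. For kernels supported in $[-L,L]$ it is zero as soon as $T>4L$.

The constant $1/4$ comes from a comparison of lengths. If $H$ is supported in $[-L,L]$, the recorded input accounts for the output on an interval of length $T-2L$, while the unknown function lives on an interval of length $2L$. Both function spaces are infinite-dimensional, so this comparison proves nothing by itself. Our argument has four steps:
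\begin{itemize}
\item a small-ball inequality shows that, near each frequency, convolution with white noise is bounded below when the output set is longer than the support of the kernel;
\item these local bounds are assembled into an exact left inverse, which gives the estimator;
\item the transpose of this inverse gives perturbations of $H$ which the unrecorded input conceals, and hence the lower bound;
\item the residual of the fit is shown to dominate the tail of $H$, which gives the confidence bands.
\end{itemize}

Earlier work on model (\ref{model}) and on its one-output version is about cross-correlograms; see (Buldygin, Utzet and Zaiats 2004), (Kozachenko and Rozora 2015), (Blazhievska 2020) and, for the parent problem, (Buldygin and Zaiats 1995). In discrete time it is well known that least squares removes the error caused by the sample autocorrelation of the input (Ljung 1999). Goldenshluger (1998) obtained minimax bounds and adaptive estimators for stable discrete systems with decaying impulse responses, observed in noise. For a random input and $p$ lags, Djehiche, Mazhar and Rojas (2021) proved near-optimal bounds for least squares when the number of observations is at least of order $p\log p$. A noise-free rate governed by the tail of a filter appears in (Gassiat and Gautherat 1999), for blind deconvolution with a discrete-valued input. Exact identification from one experiment is known for finite-dimensional models (Willems et al.\ 2005), (Boull\'e et al.\ 2026). For a causal system started from rest it follows from Titchmarsh's convolution theorem. In (\ref{model}) the system is never at rest, and every interval of lags carries infinitely many unknowns. We know of no earlier minimax bound or recovery threshold in this setting.

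Section~2 fixes the notation. Section~3 contains the minimax theorem and its proof. Confidence bands are the subject of Section~4. Section~5 treats particular kernels, and Section~6 states what is left open. Proofs end with $\Box$, remarks with $\triangleleft$, and examples with $\Diamond$.

\section{Definitions and preliminaries}

\paragraph{Notations.}
\begin{itemize}
\item $e_\lambda(t)=e^{2\pi i\lambda t}$, and $\wh f(\lambda)=\int fe_{-\lambda}\,dt$ is the Fourier transform.
\item $L_2^1(\R)$ is the Sobolev space with the norm $\|f\|_{1,2}=(\|f\|_2^2+\|f'\|_2^2)^{1/2}$, and $\|\cdot\|_{[a,b]}$ is the norm of $C[a,b]$.
\item $\|\eta\|_{(p)}=(\E|\eta|^p)^{1/p}$ for a random variable $\eta$, and $\I_A$ is the indicator of a set $A$.
\item $\br x=1+|x|$. The inequality $\br{x+y}\le\br x\br y$ is used without comment.
\item $c$ and $C$ are positive constants which may change from line to line. They never depend on $T$, on $H$ or on a frequency.
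\end{itemize}

\paragraph{The model.} An \emph{estimator} is a measurable function of $(X(t),Y(t))$, $|t|\le T/2$. Unless stated otherwise, the controlled component is the Laplace kernel of (Blazhievska and Zaiats 2019, Example 5.2),
$$
g(t)=\tfrac{\Delta}{2}e^{-\Delta|t|},
$$
with any fixed $\Delta>0$. Convolution with $g$ inverts the operator $\mathcal L=1-\Delta^{-2}d^2/dt^2$. Hence
$$
W(t)-W(s)=\int_s^tX(v)\,dv-\Delta^{-2}\big(X'(t)-X'(s)\big),
$$
and the record determines the increments of $W$ on $[-T/2,T/2]$. We also allow $\Delta=\infty$, which means that these increments are recorded in place of $X$ and that $\mathcal L=1$. Other kernels $g$ are treated in Section~5.1.

\paragraph{The minimax risk.} For a non-increasing function $\rho:[0,\infty)\to[0,\infty)$ put
$$
\mathcal F(\rho)=\{H\in L_2^1(\R):\rho_H\le\rho\},\qquad
\mathcal R_T(\rho)=\inf_{\wt H}\sup_{H\in\mathcal F(\rho)}\big(\E\|\wt H-H\|_{[a,b]}^2\big)^{1/2},
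$$
where $\rho_H$ is given by (\ref{tail}) and the infimum is over all estimators.

\paragraph{Change of the time unit.} Write $Y_h$ for the response of a kernel $h$. If $h$ has compact support, then $Y_h=h*W'$ is defined path by path as a distribution. Thus it makes sense for all such $h$ at once, including random and complex ones. It is a continuous function if $h\in C^1$.

To \emph{take $S$ as the time unit} means to pass to $h(u)=\sqrt S\,H(Su)$ and to the Wiener process $W(Su)/\sqrt S$. Then $Y(Su)=Y_h(u)$ and, with $\delta=1/S$,
\begin{equation}\label{scale}
\int_{|u|\ge v}h^2=\int_{|t|\ge vS}H^2,\qquad \int_{|u|\ge v}(h^2+\delta^2h'^2)=\rho_H^2(vS).
\end{equation}

\paragraph{Cut-off functions.} Fix $\eps\in(0,1/100)$ and put $\alpha=1/4-8\eps$. Constants may depend on $\eps$. Choose even non-negative $C^\infty$ functions as follows:
\begin{itemize}
\item $\phi=1$ on $[-\alpha,\alpha]$, and $\phi=0$ outside $[-\alpha-\eps,\alpha+\eps]$;
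\item $\chi(t)=1$ for $2\eps\le|t|\le1/4-\eps$, and $\chi(t)=0$ unless $\eps<|t|<1/4$;
\item $w(t)=1$ for $|t|\le1/2-\eps$, $w(t)=0$ for $|t|\ge1/2+\eps$, and $\sum_{l\in\Z}w^2(t+l)=1$;
\item $\omega$ is a probability density supported in $[-\eps,\eps]$ with $\wh\omega(j)\ne0$ for all $j\in\Z$.
\end{itemize}
The last property holds for all but countably many dilations of any compactly supported density. Put
$$
I=\{|t|\le1/4-6\eps\},\qquad J=\{3\eps\le|t|\le1/4-2\eps\}.
$$
The measure of $J$ exceeds that of $I$ by $2\eps$.

\paragraph{The system in the frequency domain.} Let $\xi_j=\int we_{-j}\,dW$, $j\in\Z$. The functions $we_j$ are orthonormal. Therefore $\xi_0,\xi_1,\dots$ are independent, $\xi_0$ is real standard normal, $\xi_1,\xi_2,\dots$ are complex standard normal, and $\xi_{-j}=\overline{\xi_j}$. Introduce the infinite matrices and the data sequence
$$
P=\big(\wh\phi(j-l)\big),\qquad Q=\big(\wh\chi(j-l)\big),\qquad \Xi=\diag(\xi),\qquad y_j(h)=\int\chi e_{-j}Y_h\,dt .
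$$
The distribution $\sum_j\xi_je_j$ is the periodisation of $wW'$, so it equals $W'$ on $(-1/2+\eps,1/2-\eps)$. Hence, almost surely (a.~s.), for all $h\in L_2$ supported in $[-v,v]$,
\begin{equation}\label{series}
Y_h=\sum_j\wh h(j)\xi_je_j\quad\text{on }\{|t|<1/2-\eps-v\}.
\end{equation}
In particular, regarding $\wh h$ as a sequence on $\Z$, we have
\begin{equation}\label{data}
y(h)=Q\,\Xi\,\wh h\ \text{ if }\operatorname{supp}h\subset I,\qquad P\wh h=\wh h\ \text{ if }\operatorname{supp}h\subset[-\alpha,\alpha].
\end{equation}

\section{The minimax risk in $C[a,b]$}

\begin{thm}\label{main}
Let $0<\theta_1<1/4<\theta_2$ and $[a,b]\subset\R$. There are positive $c$, $C$, $T_0$ such that, for every non-increasing $\rho$ and every $T\ge T_0$,
$$
c\,\frac{\rho(\theta_2T)}{\sqrt T}\le\mathcal R_T(\rho)\le C\,\frac{\rho(\theta_1T)}{\sqrt T}.
$$
The constants depend only on $\theta_1$, $\theta_2$, $a$, $b$ and $\min(\Delta,1)$.
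\end{thm}

We prove each half in a stronger form.

\begin{thm}\label{upper}
Let $0<\theta<1/4$. For every $T>0$ there is an estimator $\wt H_T$, linear in $Y$, such that the following holds for all $[a,b]\subset[-\theta T,\theta T]$, with $C$ depending only on $\theta$.
\begin{itemize}
\item[{\rm(I)}] If $H\in L_2(\R)$, then
$\displaystyle\ \E\int_a^b|\wt H_T-H|^2\le C\,\frac{b-a}{T}\int_{|t|\ge\theta T}H^2$.
\item[{\rm(II)}] If $H\in L_2^1(\R)$ and $T\ge1$, then $\wt H_T$ is a.~s.\ continuous and
$\displaystyle\ \E\|\wt H_T-H\|_{[a,b]}^2\le C\,\frac{1+b-a}{T}\,\rho_H^2(\theta T)$.
\end{itemize}
\end{thm}

\begin{thm}\label{lower}
Let $\theta>1/4$. There are $c,C>0$, depending only on $\theta$ and $\min(\Delta,1)$, such that for all $T\ge1$, $|\tau|\le cT$, $r>0$, $x>0$ and every estimator $\wt H$ of $H(\tau)$,
$$
\inf_H\ \Pb\Big\{|\wt H-H(\tau)|\le\frac{xr}{\sqrt T}\Big\}\le Cx .
$$
The infimum is over the kernels supported in $[-\theta T,\theta T]$ with $\|H\|_{1,2}\le r$. The same is true if $g$ is any square integrable kernel supported in $[-cT,cT]$.
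\end{thm}

\begin{cor}\label{exact}
Suppose that $H$ is known to be supported in $[-L,L]$. If $T>4L$, there is an estimator which is a.~s.\ equal to $H$, for every such $H\in L_2(\R)$. If $T<4L$, no estimator is a.~s.\ equal to $H(0)$ for every such $H\in L_2^1(\R)$.
\end{cor}

\begin{rem}
The normalised cross-correlogram at lag $\tau$ is asymptotically normal with variance $\|H\|_2^2+(H*H)(2\tau)$ (Blazhievska and Zaiats 2019, Section~2). This variance is zero only if $H$ is odd about $\tau$, which for $H\ne0$ happens for at most one $\tau$. So the uniform error of the cross-correlogram is never $o(T^{-1/2})$. That of $\wt H_T$ is $o(T^{-1/2})$ for every $H\in L_2^1(\R)$. \hfill$\triangleleft$
\end{rem}

The proofs rest on two lemmas.

\subsection{A small-ball inequality}

For $k\in\R$, $M\ge1$ and a non-random $\Psi\in L_2(J)$, put
$$
m_k(\Psi)=\inf\big\{\|Y_h-\Psi\|_{L_2(J)}:\ h\in C^1,\ \operatorname{supp}h\subset I,\ \|\wh h\|_\infty\le M,\ |\wh h(k)|\ge1\big\}.
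$$
Here $h$ and $\Psi$ may be complex. The infimum is measurable because the class is separable in $C^1$.

\begin{lem}\label{ball}
For $0<t<1$ we have $\Pb\{m_k(\Psi)<t\}\le C\exp(-c\log^2t)$, where $c$ and $C$ depend only on $\eps$ and $M$.
\end{lem}

We balance the size of a net against a small-ball probability, as is done for rectangular random matrices with independent entries (Litvak et al.\ 2005). The cut-offs in Step~1 are the iterated convolutions of (H\"ormander 1983, Section~1.3).

\begin{proof}
Passing to twice the real or the imaginary part, we may assume that $h$ and $\Psi$ are real. This doubles $M$ and $t$. Denote the class of these real $h$ by $\mathcal H$, and put $d(\lambda)=\big||\lambda|-|k|\big|$.

\emph{Step 1: test functions.} Let $\beta=\eps/4$ and $A=20/\beta$. For an integer $r\ge2$, let $\pi_r$ be the $r$-fold convolution of the uniform density on $[-\beta/2r,\beta/2r]$. Since $|\wh\pi_r(\lambda)|\le(r/(\pi\beta|\lambda|))^r$,
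\begin{equation}\label{ehr}
|\wh\pi_r(\lambda)|\le e^{-3r}(Ar/x)^2\quad\text{if }x\ge Ar\text{ and }|\lambda|\ge x/2 .
\end{equation}
Let $J_\pm$ be the two components of $J$. Put $\ell_1=|I|+2\beta$ and $\ell_2=|J_+|-\beta$, so that $2\ell_2-\ell_1=\eps$. Let $I'$ and $J'_\pm$ be the intervals concentric with $I$ and $J_\pm$, of lengths $|I|+\beta$ and $\ell_2$. Put $\psi_0=\I_{I'}*\pi_r$ and $\psi_\pm=\I_{J'_\pm}*\pi_r$. Then $\psi_0=1$ on $I$, $\psi_0=0$ outside $[-\ell_1/2,\ell_1/2]$, and $\psi_\pm=0$ outside $J_\pm$.

For a constant $B\ge A$, let $V$ be the span of the functions $\psi_\pm e_{j/\ell_2}$ with $j\in\Z$ and $d(j/\ell_2)\le Br$. Let $p$ be the number of these functions. We have $\sum_l\psi_\pm(\cdot+l\ell_2)=1$ with at most two non-zero terms at each point, so $\sum_l\psi_\pm^2(\cdot+l\ell_2)\ge1/2$. Consequently
$$
\Big\|\sum c_{\pm,j}\psi_\pm e_{j/\ell_2}\Big\|_2^2\ge\frac{\ell_2}{2}\sum|c_{\pm,j}|^2 .
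$$
Thus $\dim V=p$. As $V$ is closed under conjugation, it has a real orthonormal basis $v_1,\dots,v_p$. The function $K_r=\sum_i|\wh v_i|^2$ is the pointwise supremum of $|\wh v|^2$ over the unit sphere of $V$. Hence
\begin{equation}\label{K}
K_r(\lambda)\le\frac2{\ell_2}\sum_{\pm,j}|\wh\psi_\pm(\lambda-j/\ell_2)|^2\le C\br{d(\lambda)/r}^{-4}.
\end{equation}
The last step uses $\sum_{j\in\Z}|\wh{\I}_{J'_\pm}(\lambda-j/\ell_2)|^2=\ell_2^2$ and, when $d(\lambda)\ge2Br$, inequality (\ref{ehr}) with $x=d(\lambda)$.

Call $l\in\Z$ \emph{near} if $d(l/\ell_1)\le(A+B)r$, and \emph{far} otherwise. Let $q$ be the number of near indices. The set $\{d\le Br\}$ consists of at most two intervals and has measure $\mu\in[2Br,4Br]$. So $p\ge2(\ell_2\mu-2)$ and $q\le\ell_1(\mu+4Ar)+2$. We fix $B$ so large that
\begin{equation}\label{count}
q+4r\le p\le Cr .
\end{equation}

\emph{Step 2: one kernel.} Put $U(h)=(\int v_iY_h)_{i\le p}$ and $U_0=(\int v_i\Psi)_{i\le p}$. By Bessel's inequality, $|U(h)-U_0|\le\|Y_h-\Psi\|_{L_2(J)}$. Let
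$$
\mathcal H_r=\Big\{h\in\mathcal H:\ \int K_r\log^-|\wh h|\le r^2\Big\},\qquad \log^-=\max(-\log,0).
$$
Fix $h\in\mathcal H_r$ and let $\Sigma$ be the covariance matrix of the Gaussian vector $U(h)$. To compute its determinant, rotate the basis so that $\Sigma$ is diagonal. Each $|\wh v_i|^2$ is a probability density, so Jensen's inequality gives
$$
\log\det\Sigma=\sum_i\log\int|\wh h|^2|\wh v_i|^2\ge2\int K_r\log|\wh h|\ge-2r^2 .
$$
The density of $U(h)$ is therefore at most $(2\pi)^{-p/2}e^{r^2}$, and
\begin{equation}\label{one}
\Pb\{|U(h)-U_0|\le s\}\le s^pe^{r^2},\qquad s>0 .
\end{equation}

\emph{Step 3: a net.} Every $h\in\mathcal H$ equals $\sum_lh_l\psi_0e_{l/\ell_1}$, where $h_l=\wh h(l/\ell_1)/\ell_1$ and $|h_l|\le M/\ell_1$. Since $h_{-l}=\overline{h_l}$, the near coefficients have $q$ real degrees of freedom. So $\mathcal H_r$ has a subset of at most $(Ce^r)^q$ elements such that each $h\in\mathcal H_r$ has an element $h^0$ of this subset with $|h_l-h^0_l|\le e^{-r}$ for all near $l$. Since $v_i\in C^1$, the map $U$ is pathwise continuous on $L_2[-\ell_1/2,\ell_1/2]$. With $U_l=U(\psi_0e_{l/\ell_1})$ we get
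$$
|U(h)-U(h^0)|\le e^{-r}\Gamma,\qquad\Gamma=\sum_{l\ \rm near}|U_l|+\frac{2Me^r}{\ell_1}\sum_{l\ \rm far}|U_l| .
$$
Here $\E|U_l|^2=\int K_r(\lambda)|\wh\psi_0(\lambda-l/\ell_1)|^2d\lambda\le C$. Let $l$ be far and $x_l=d(l/\ell_1)-Br>Ar$. For each $j$ occurring in (\ref{K}), every $\lambda$ is at distance at least $x_l/2$ from $j/\ell_2$ or from $l/\ell_1$. So (\ref{ehr}) and the first inequality in (\ref{K}) give $\E|U_l|^2\le Cre^{-6r}(Ar/x_l)^4$.

The vectors $U_l$ are centred Gaussian. It follows that $\|\Gamma\|_{(s)}\le Cr\sqrt s$ for $s\ge2$, whence $\Pb\{\Gamma>r^2\}\le Ce^{-cr^2}$. By (\ref{count}) and (\ref{one}),
\begin{equation}\label{net}
\Pb\Big\{\inf_{h\in\mathcal H_r}|U(h)-U_0|<e^{-r}\Big\}\le Ce^{-cr^2}+(Ce^r)^q(2r^2e^{-r})^pe^{r^2}\le Ce^{-cr^2}.
\end{equation}

\emph{Step 4: the choice of $r$.} Let $h\in\mathcal H$. By the Phragm\'en--Lindel\"of principle, $|\wh h(z)|\le Me^{\pi|\operatorname{Im}z|}$. By Cauchy's estimate for $\wh h'$, we have $|\wh h(k+iy_0)|\ge1/2$ for some $y_0>0$ depending only on $M$. The function $F(z)=e^{i\pi z}\wh h(z)/M$ is bounded by $1$ in the upper half-plane. So $\log|F(k+iy_0)|$ is at most the Poisson integral of $\log|F|$ (Koosis 1988, Chapter~III). As $|\wh h|$ is even, this gives
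$$
\int\br{d(\lambda)}^{-2}\log^-|\wh h(\lambda)|\,d\lambda\le C .
$$
Let $r_\nu=2^\nu r_0$ with an integer $r_0\ge2$. Then $\sum_{\nu\ge0}r_\nu^{-2}\br{d/r_\nu}^{-4}\le C\br d^{-2}$. By (\ref{K}),
$$
\sum_{\nu\ge0}r_\nu^{-2}\int K_{r_\nu}\log^-|\wh h|\le\nu_0
$$
for an integer $\nu_0$ depending only on $\eps$ and $M$. Hence $\mathcal H=\bigcup_{\nu\le\nu_0}\mathcal H_{r_\nu}$. For small $t$, take $r_0=\lfloor2^{-\nu_0}\log(1/t)\rfloor$. Then $t\le e^{-r_\nu}$ for all $\nu\le\nu_0$, and it remains to add up the bounds (\ref{net}).
\end{proof}

\subsection{A left inverse which is local in frequency}

For a complex sequence $x$ put $(\vartheta^kx)_j=x_{k+j}$. Call a random sequence \emph{regular} if it has the law of $\vartheta^k\xi$ for some $k\in\Z$.

\begin{lem}\label{inverse}
There is a Borel matrix-valued function $D(x)$ with $D_{kj}(x)=D_{0,j-k}(\vartheta^kx)$ such that, for all regular $x$ and $x'$:
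\begin{itemize}
\item[{\rm(i)}] a.~s., $D(x)Q\diag(x)F=F$ for all bounded sequences $F$ with $PF=F$;
\item[{\rm(ii)}] $\|D_{kj}(x)\|_{(p)}\le C_p\br{k-j}^{-13}$ for every $p<\infty$;
\item[{\rm(iii)}] if $x_l=x'_l$ for $|l-k|<s$, then $\|D_{kj}(x)-D_{kj}(x')\|_{(4)}\le C\br s^{-6}\br{k-j}^{-6}$.
\end{itemize}
\end{lem}

\begin{proof}
\emph{Step 1: one row of an approximate inverse.} For a row $r$ put $|r|_*=\sum_j|r_j|\br j^{13}$. For a finitely supported row $\mathbf c$ put $r(\mathbf c,x)=P_{0\cdot}-\mathbf cQ\diag(x)P$, where $P_{0\cdot}$ is row $0$ of $P$. Let $x^N=x\I_{[-2N,2N]}$. Call an integer $N\ge N_0$ \emph{good} for $x$ if
\begin{itemize}
\item[(a)] $|x_j|\le N\br j$ for all $j$;
\item[(b)] $|r(\mathbf c,x^N)|_*<1/4$ for some row $\mathbf c$ with complex rational entries, supported in $[-N,N]$, with $\sum|\mathbf c_j|\le N$.
\end{itemize}
Under (a), the rapid decay of $\wh\chi$ gives
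\begin{equation}\label{trunc}
\max_{|j|\le N}\sum_{|l|>2N}|\wh\chi(j-l)|\,|x_l|\br l^{13}\le CN^{-2}.
\end{equation}
We fix $N_0$ so large that (a) and (b) imply $|r(\mathbf c,x)|_*\le1/2$. Let $N(x)$ be the least good integer. Let $\mathbf c(x)$ be the first row, in a fixed enumeration, which satisfies (b) with $N=N(x)$.

\emph{Step 2: $N(x)$ has all moments, uniformly over regular $x$.} We may take $x=\vartheta^k\xi$. Let $f$ be a finitely supported sequence with $\|f\|:=\sup_j|f_j|\br j^{-13}=1$ and $|(Pf)_0|\ge1/8$. Put
$$
h_0=\phi\sum_jf_je_{k+j},\qquad h=8\,h_0*(\omega e_k).
$$
Then $\wh h_0(k+j)=(Pf)_j$ and $|\wh h_0(\lambda)|\le C\br{\lambda-k}^{13}$. So $h$ is supported in $I$, $|\wh h(k)|\ge1$, and $\|\wh h\|_\infty\le M$ for a constant $M$.

Suppose that (a) holds and that $m_k(0)\ge N^{-1/2}$ for this $M$. By Lemma~\ref{ball}, this fails with probability at most $C_pN^{-p}$ for every $p$. Put $z=Q\diag(x)Pf$ and $z^N=Q\diag(x^N)Pf$. By (\ref{data}), $z_j=y_{k+j}(h_0)$, and by (a), $|z_j|\le CN\br j^{14}$. On $J$ we have $Y_h=8(\chi Y_{h_0})*(\omega e_k)$. Parseval's identity and (\ref{trunc}) give
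$$
N^{-1}\le\|Y_h\|^2_{L_2(J)}\le64\sum_j|\wh\omega(j)|^2|z_j|^2\le C\max_{|j|\le N}|z_j^N|^2+CN^{-2}.
$$
We also have $|(Pf)_0|\le C\|f\|$. Hence, for large $N$ and all finitely supported $f$,
$$
|(Pf)_0|\le\tfrac18\|f\|+C\sqrt N\max_{|j|\le N}|z^N_j| .
$$
Apply the Hahn--Banach theorem to the subspace of pairs $(f,(z_j^N)_{|j|\le N})$. It yields a row $\mathbf c$ supported in $[-N,N]$ with $\sum|\mathbf c_j|\le C\sqrt N$ and $|(Pf)_0-\mathbf cz^N|\le\|f\|/8$ for all $f$. The latter means that $|r(\mathbf c,x^N)|_*\le1/8$. A rational approximation of $\mathbf c$ satisfies (b). Thus $\Pb\{N(x)>N\}\le C_pN^{-p}$.

\emph{Step 3: the exact inverse.} Put $D(x)=0$ if some $\vartheta^kx$ has no good integer. Otherwise put
$$
G_{k,k+j}=\mathbf c_j(\vartheta^kx),\qquad R=P-GQ\diag(x)P,\qquad V=\sum_{n\ge0}R^n,\qquad D=VG .
$$
The matrix norm $\sup_k\sum_j|R_{kj}|\br{k-j}^{13}$ is submultiplicative, and by Step~1 it is at most $1/2$. So $|V_{kj}|\le2\br{k-j}^{-13}$. Next, $|G_{kj}|\le N(\vartheta^kx)$, and $G_{kj}=0$ if $|k-j|>N(\vartheta^kx)$. By Step~2, $\|G_{kj}\|_{(p)}$ decays faster than any power of $\br{k-j}$. This proves (ii), and shows that the matrix products below converge absolutely a.~s. If $PF=F$, then $GQ\diag(x)F=F-RF$. Applying $V$ gives (i).

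\emph{Step 4: locality.} Let primes mark the matrices built from $x'$, and let $|l-k|\le s/2$. The sequences $\vartheta^lx$ and $\vartheta^lx'$ agree at the indices $|j|<s/2$. Suppose that both have least good integer below $s/4$, and that both are bounded by $\br j$ for $|j|\ge s/2$. Then they have the same good integers below $s/4$, and row $l$ of $G$ equals row $l$ of $G'$. The exceptional event has probability at most $C_p\br s^{-p}$. Now
$$
R'-R=(G-G')Q\diag(x)P+G'Q\diag(x-x')P ,
$$
and in row $l$ the last term involves only coordinates at distance at least $s/2$ from $l$. By H\"older's inequality,
$$
\sup_j\big(\|G_{lj}-G'_{lj}\|_{(8)}+\|R_{lj}-R'_{lj}\|_{(8)}\big)\le C\br s^{-12}.
$$
For the remaining rows $l$ the left-hand side is at most $C$. The identity $D-D'=V(G-G')+V(R-R')D'$ and the bound on $V$ now give $\|D_{kj}-D'_{kj}\|_{(4)}\le C\br s^{-12}$. The geometric mean of this bound and (ii) gives (iii).
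\end{proof}

From now on $D$ without an argument means $D(\xi)$.

\subsection{The upper bound}

\begin{proof}[Proof of Theorem \ref{upper}]
Choose $\eps$ with $\theta(1+2\eps)<\alpha-\eps$, and take $S=T/(1+2\eps)$ as the time unit. The record then determines $\xi$ and $y(h)$. Define
\begin{equation}\label{est}
\wt h=\sum_k\big(Dy(h)\big)_ke_k,\qquad\wt H_T(\tau)=S^{-1/2}\re\wt h(\tau/S).
\end{equation}
Using a fixed smooth cut-off, write $h=h_1+h_2$, where $h_1$ is supported in $[-\alpha,\alpha]$ and $h_2=0$ on $I_0=(-\alpha+\eps,\alpha-\eps)$. By (\ref{data}) and Lemma~\ref{inverse}(i), $Dy(h_1)=\wh h_1$. So on $I_0$
$$
\wt h-h=\mathcal E:=\sum_k\mathcal E_ke_k,\qquad\mathcal E_k=\sum_jD_{kj}\eta_j,\qquad\eta=y(h_2).
$$
The difficulty is that $\eta$ and $D$ are dependent.

\emph{Step 1: decomposition.} Put $\sigma_j^2=\int|\wh h_2(\lambda)|^2\br{\lambda-j}^{-4}d\lambda$. Then $\sigma_j\le\br{j-k}^2\sigma_k$ and $\sum\sigma_j^2\le C\|h_2\|_2^2$. If $H\in L_2^1(\R)$ and $\delta=1/S\le2$, then by (\ref{scale})
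\begin{equation}\label{sig}
\sum_j\br{\delta j}^2\sigma_j^2\le C\big(\|h_2\|_2^2+\delta^2\|h_2'\|_2^2\big)\le C\rho_H^2\big((\alpha-\eps)S\big).
\end{equation}
For non-random $b_j$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{bessel}
\E\Big|\sum b_j\eta_j\Big|^2=\int|\wh h_2(\lambda)|^2\Big|\sum b_j\wh\chi(j-\lambda)\Big|^2d\lambda\le C\sum|b_j|^2\sigma_j^2 .
\end{equation}
In particular $\|\eta_j\|_{(4)}\le C\sigma_j$, and so $\|\mathcal E_k\|_{(2)}\le C\sigma_k$. Hence the series in (\ref{est}) converges in $L_2[-1/2,1/2]$, and it converges uniformly in case (II).

Split $\eta=\eta^0+\eta^1$, where
$$
\eta_j^0=\E[\eta_j\mid\xi]=\sum_lM_{jl}\xi_l,\qquad M_{jl}=\E\,\eta_j\overline{\xi_l}=\int\wh h_2(\lambda)\wh\chi(j-\lambda)\wh w(l-\lambda)\,d\lambda .
$$
The sequence $\eta^1$ is centred Gaussian, is independent of $\xi$, and satisfies the inequality in (\ref{bessel}). Let $\mathcal E^0_k=(D\eta^0)_k$ and $\mathcal E^1_k=(D\eta^1)_k$. Put $Z_{pq}(x)=D_{0p}(x)x_q$. Then
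$$
\mathcal E_k^0=\sum_{p,q}Z_{pq}(\vartheta^k\xi)M_{k+p,k+q},\qquad|M_{k+p,k+q}|\le C\sigma_k\br p^2\br{p-q}^{-6}.
$$
If two regular sequences $x,x'$ agree at the indices $|l|<s$, Lemma~\ref{inverse}(ii) and (iii) give
\begin{equation}\label{Z}
\|Z_{pq}(x)-Z_{pq}(x')\|_{(2)}\le C\br p^{-6}\br q^2\br s^{-2}.
\end{equation}
We shall combine this with
\begin{equation}\label{M}
\sum_{p,q}\br p^{-6}\br q^2|M_{k+p,k+q}|\le C\sigma_k .
\end{equation}

\emph{Step 2: the variance.} We claim that, for every finitely supported sequence $(a_k)$,
\begin{equation}\label{var}
\Var\sum a_k\mathcal E_k\le C\sum|a_k|^2\sigma_k^2 .
\end{equation}
For $\mathcal E^1$, condition on $\xi$ and apply (\ref{bessel}) with $b_j=\sum_ka_kD_{kj}$. We have $\sigma_j\|b_j\|_{(2)}\le C\sum_k|a_k|\sigma_k\br{k-j}^{-11}$, and Young's inequality gives the required bound.

The part $\mathcal E^0$ is a function of the independent variables $\xi_n$, $n\ge0$. Replace $\xi_n$ by an independent copy, and $\xi_{-n}$ by its conjugate. By (\ref{Z}) and (\ref{M}), the change in $\mathcal E^0_k$ has $\|\cdot\|_{(2)}$-norm at most $C\sigma_k\br{|k|-n}^{-2}$. The inequality of Efron and Stein (1981) bounds a variance by half the sum of the mean squares of such changes. Thus
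$$
\Var\sum a_k\mathcal E^0_k\le C\sum_{n\ge0}\Big(\sum_k|a_k|\sigma_k\br{|k|-n}^{-2}\Big)^2\le C\sum|a_k|^2\sigma_k^2 ,
$$
and (\ref{var}) follows.

\emph{Step 3: the bias.} If $|k'|\ge|k|$, then the coordinates of $\vartheta^k\xi$ with indices $|l|<|k|$ are independent complex standard normal, and so are those of $\vartheta^{k'}\xi$. The two sequences can therefore be coupled so that they agree at these indices. By (\ref{Z}), $\E Z_{pq}(\vartheta^k\xi)$ has a limit $\kappa_{pq}$ as $|k|\to\infty$, and $|\kappa_{pq}|\le C\br p^{-13}$. By (\ref{Z}) and (\ref{M}),
\begin{equation}\label{bias}
\Big|\E\,\mathcal E_k-\sum_{p,q}\kappa_{pq}M_{k+p,k+q}\Big|\le C\sigma_k\br k^{-2}.
\end{equation}
In the time domain,
$$
M_{k+p,k+q}=\int h_2\Gamma_{pq}e_{-k}\,du,\qquad\Gamma_{pq}(u)=\int(\chi e_{-p})(t)\,(we_q)(t-u)\,dt .
$$
So $\sum_kM_{k+p,k+q}e_k$ is the periodisation of $h_2\Gamma_{pq}$. It vanishes on $I_0$, because $h_2=0$ on $I_0$ and $\Gamma_{pq}(u)=0$ for $|u|\ge3/4+\eps$. The series over $p,q$ in (\ref{bias}) converges absolutely in the $\ell_2$-norm with respect to $k$. Hence it contributes nothing on $I_0$, and
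\begin{equation}\label{mean}
|\E\,\mathcal E(u)|\le C\sum\sigma_k\br k^{-2}\le C\|h_2\|_2\quad\text{for almost all }u\in I_0 .
\end{equation}

\emph{Step 4: conclusion.} Let $K=[a/S,b/S]\subset I_0$. Apply (\ref{var}) to the partial sums of $\mathcal E(u)$ and use (\ref{mean}). This gives $\E\int_K|\mathcal E|^2\le C|K|\,\|h_2\|_2^2$, which is (I). For (II), apply the inequality
$$
\sup_K|f|^2\le(|K|^{-1}+\delta^{-1})\int_K\big(|f|^2+\delta^2|f'|^2\big)
$$
to $f=\mathcal E-\E\,\mathcal E$. By (\ref{var}), (\ref{sig}) and (\ref{mean}), $\E\sup_K|\mathcal E|^2\le C(1+b-a)\rho_H^2(\theta T)$. It remains to divide by $S$.
\end{proof}

\begin{rem}\label{noise}
The estimator is stable under output noise. Let a centred stationary Gaussian process $U$ with continuous covariance, independent of $W$, be added to $Y$. Then (I) holds with $\E U(0)^2$ added to the tail integral. If $U$ is mean-square differentiable, (II) holds with $\E U(0)^2+\E U'(0)^2$ added to $\rho_H^2(\theta T)$. In the proof, one adds the spectral measure of $U$ to $|\wh h_2|^2d\lambda$ in the definition of $\sigma_j$ and in (\ref{bessel}). The matrix $M$ does not change. \hfill$\triangleleft$
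\end{rem}

\subsection{The lower bound}

We put a prior on $H$ and integrate by parts, as in the van Trees inequality (Gill and Levit 1995). No likelihood is available here. We differentiate instead along a direction in the space of pairs (kernel, unrecorded input) in which the record does not change.

\begin{proof}[Proof of Theorem \ref{lower}]
Choose $\eps$ with $1/4+9\eps\le\theta$, and let $|\tau|\le\eps T/4$. Put $\ell=(1/2+\eps)T$ and $L=\ell-\alpha T\le\theta T$. Let $\mathcal G$ be the $\sigma$-field generated by the increments of $W$ on $[-\ell,\ell]$. If $g$ has bounded support, we assume that it lies in $[-\eps T,\eps T]$ and put $\mathcal L=1$.

\emph{Step 1: a kernel with no response in the middle of the record.} Take $T$ as the time unit and put $v_k=\chi\sum_jD_{kj}e_j$. Then $\wh v_k(l)=(DQ)_{kl}$, so by (\ref{series}) we have $Y_{v_k}=\sum_l(DQ\Xi)_{kl}e_l$ on $[-\alpha,\alpha]$. For $f\in L_2$ supported in this interval, Lemma~\ref{inverse}(i) gives $\int f(-t)Y_{v_k}(t)\,dt=\wh f(k)=\int f(-t)e_k(t)\,dt$. Hence
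$$
Y_{v_k}=e_k\quad\text{on }[-\alpha,\alpha].
$$
Fix a smooth real $f_0$, supported in $[-\eps/4,\eps/4]$ and equal to $1$ near $0$. Put
$$
f_1(u)=f_0(Tu-\tau),\qquad n_1=f_1-\re\sum_k\wh f_1(k)\xi_kv_k .
$$
By (\ref{series}), $Y_{n_1}=0$ on $[-\alpha,\alpha]$. Since $\chi=0$ on $[-\eps,\eps]$, we have $n_1=1$ near $\tau/T$. Moreover $|\wh f_1(\lambda)|\le CT^{-1}\br{\lambda/T}^{-11}$ and $\|\wh v_k(\lambda)\|_{(8)}\le C\br{\lambda-k}^{-13}$.

Return to the original time and put $n(t)=n_1(t/T)$. This function is $\mathcal G$-measurable and is supported in $[-T/4,T/4]$. It satisfies
\begin{equation}\label{null}
\mathcal Ln(\tau)=1,\qquad Y_n=0\ \text{ on }[-\alpha T,\alpha T],\qquad\|\wh n(\lambda)\|_{(4)}\le C\br\lambda^{-11}.
\end{equation}
On $[-T,T]$ we have $Y_n=(4T)^{-1/2}\sum_j\wh n(j/4T)\xi_j'e_{j/4T}$, where the $\xi'_j$ are the Fourier coefficients of $W'$ on $[-2T,2T]$, normalised to unit variance. Parseval's identity, H\"older's inequality and (\ref{null}) give
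\begin{equation}\label{Yn}
\E\int_{-T}^T|Y_n^{(m)}|^2\le CT,\qquad0\le m\le4 .
\end{equation}

\emph{Step 2: the prior.} Let $\varphi(t)=te^{-t}\I_{[0,\infty)}(t)$. Convolution with $\varphi$ inverts $(1+\partial)^2$, where $\partial=d/dt$. Let $\chi_1$ be smooth, equal to $1$ on $[-1/4,1/4]$, and supported in $[-1/4-\eps,1/4+\eps]$. With $\cas=\cos+\sin$, put
$$
B_k(t)=c_0T^{-1}\br{k/T}^{-2}\chi_1(t/T)\cas(2\pi kt/T),\qquad k\in\Z .
$$
Then $\sum_k|\wh B_k(\lambda)|\le Cc_0\br\lambda^{-2}$. Fix $c_0>0$ so that this is at most $|\wh\varphi(\lambda)|/2$. Let the variables $\zeta_k$ be independent of each other and of $W$, with density $\cos^2(\pi z/2)$ on $[-1,1]$. The prior is the law of
$$
H(t)=\varphi(L-|t|)+B(t),\qquad B=\sum_k\zeta_kB_k .
$$
This kernel is supported in $[-L,L]$ and $\|H\|_{1,2}\le C$. Multiplying $H$ by a known constant multiplies $Y$ by the same constant. So it suffices to prove that, under the joint law of $\zeta$ and $W$,
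\begin{equation}\label{goal}
\Pb\{|\wt H-H(\tau)|\le s\}\le Cs\sqrt T,\qquad s>0 .
\end{equation}
The functions $T^{-1/2}\cas(2\pi kt/T)$ form an orthonormal basis of $L_2[-T/2,T/2]$. Expanding $\mathcal Ln$ in this basis and using (\ref{null}), we get
$$
\mathcal Ln=\sum_kz_kB_k,\qquad\|z_k\|_{(2)}\le C\br{k/T}^{-7}.
$$
The $z_k$ are $\mathcal G$-measurable, and the series converges a.~s.\ in $C^1$.

\emph{Step 3: the unrecorded input imitates the perturbation.} Let $\chi_2$ be smooth, equal to $1$ on $[-3/4,3/4]$, and supported in $[-1,1]$. By (\ref{null}), $\chi_2(\cdot/T)Y_n=f_++f_-$, where $f_\pm\in C^4$ is supported in $\pm[\alpha T,T]$. The operator $\mathcal Nf=B(\cdot-L)*(1+\partial)^2f$ is a Fourier multiplier bounded by $1/2$. Since $B(\cdot-L)$ is supported in $[0,2L]$, it does not move supports to the left. Therefore
$$
u_+=\sum_{m\ge0}(-\mathcal N)^m(1+\partial)^2f_+(\cdot-L)
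$$
is supported in $[\alpha T+L,\infty)=[\ell,\infty)$, and $|\wh u_+(\lambda)|\le C\br\lambda^2|\wh f_+(\lambda)|$. It solves the equation $(\varphi(\cdot+L)+B)*u_+=f_+$. The kernel in this equation equals $H$ on $(-\infty,0]$, so $H*u_+=f_+$ on $(-\infty,\ell]$. By reflection we find $u_-$, supported in $(-\infty,-\ell]$ and with the analogous bound, such that $H*u_-=f_-$ on $[-\ell,\infty)$.

Put $u=\mathcal L(u_++u_-)$. Then, using (\ref{Yn}) for the last inequality,
\begin{equation}\label{hide}
H*u=Y_{\mathcal Ln}\ \text{ and }\ g*u=0\ \text{ on }[-T/2,T/2],\qquad\E\|u\|_2^2\le CT .
\end{equation}
For the Laplace kernel the second identity holds because $g*u=u_++u_-$. In the other cases it follows from the location of the supports.

\emph{Step 4: integration by parts.} Fix a real orthonormal basis of $L_2(\{|t|\ge\ell\})$, and let $\nu_i$ be the Wiener integrals of its elements. Given $\mathcal G$ and $\zeta$, the function $u$ is affine in $\nu$. Write its coordinates as $m_i+\sum_jK_{ij}\nu_j$, so that $\sum m_i^2+\sum K_{ij}^2=\E[\|u\|_2^2\mid\mathcal G,\zeta]$. Put
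$$
\Lambda_1=\sum_k\pi z_k\tan(\pi\zeta_k/2),\qquad\Lambda_2=\sum_im_i\nu_i+\sum_{i,j}K_{ij}(\nu_i\nu_j-\E\nu_i\nu_j).
$$
Then $\E\Lambda_1^2=\pi^2\sum\E z_k^2\le CT$ and $\E\Lambda_2^2\le2\E\|u\|_2^2\le CT$.

Let $\Phi$ be a bounded smooth function, with bounded gradient, of $H(\tau)$ and of finitely many recorded values. Integration by parts in each $\zeta_k$ and each $\nu_i$ gives
\begin{equation}\label{parts}
\E\big[\Phi(\Lambda_1-\Lambda_2)\big]=\E\,\mathcal D\Phi,\qquad\mathcal D=\sum_kz_k\frac{\partial}{\partial\zeta_k}-\partial_u .
\end{equation}
Here $\partial_u$ is the derivative with respect to a shift of $W'$ in the direction $u$. Summation over $k$ is justified by $\sum\|z_k\|_{(2)}(\|B_k\|_2+\|B_k\|_\infty)<\infty$. By (\ref{hide}) and (\ref{null}), for $|t|\le T/2$,
$$
\mathcal DY(t)=Y_{\mathcal Ln}(t)-(H*u)(t)=0,\qquad\mathcal DX(t)=0,\qquad\mathcal DH(\tau)=\mathcal Ln(\tau)=1 .
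$$
The increments of $W$ on $[-T/2,T/2]$ are annihilated by $\mathcal D$ as well.

Suppose that $\wt H$ is a smooth function, with bounded gradient, of finitely many recorded values. Taking $\Phi=\arctan((H(\tau)-\wt H)/s)$ in (\ref{parts}), we obtain
$$
\E\,\frac{s}{s^2+(H(\tau)-\wt H)^2}\le\frac\pi2\,\E|\Lambda_1-\Lambda_2|\le C\sqrt T .
$$
Every estimator is a limit in probability of such functions, so this inequality holds for all estimators. It implies (\ref{goal}).
\end{proof}

\begin{proof}[Proof of Theorem \ref{main} and Corollary \ref{exact}]
The upper bound is Theorem~\ref{upper}(II). For the lower bound, use Theorem~\ref{lower} with $\theta=\theta_2$, $\tau=a$, $r=\rho(\theta_2T)$ and a small $x$. The kernels occurring there belong to $\mathcal F(\rho)$, because $\rho$ is non-increasing.

In the corollary take $\theta=L/T$. If $T>4L$, the right-hand side of Theorem~\ref{upper}(I) is zero. If $T<4L$, take $T$ as the time unit, which only alters $\Delta$, and use Theorem~\ref{lower} with $\tau=0$.
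\end{proof}

\section{Confidence bands for $H$}

The error bound in Theorem~\ref{upper} involves the unknown tail of $H$. In density estimation, honest confidence intervals cannot adapt to the unknown quantity which governs the rate (Low 1997). In the present model they can.

\begin{thm}\label{band}
Let $0<\theta<1/4$ and $0<\gamma<1$. For all $T\ge1$ and $[a,b]\subset[-\theta T,\theta T]$ there are an estimator $\wt H_T$ and a half-width $\wt w_T$, both computed from the record, such that for every $H\in L_2^1(\R)$
$$
\Pb\big\{\|\wt H_T-H\|_{[a,b]}\le\wt w_T\big\}\ge1-\gamma,\qquad\E\,\wt w_T^2\le C\,\frac{1+b-a}{T}\,\rho_H^2(\theta T).
$$
The constant $C$ depends only on $\theta$ and $\gamma$.
\end{thm}

\begin{rem}
The width is optimal in the sense of Theorem~\ref{main}. Take any band of level $1-\gamma$ on $\mathcal F(\rho)$ and apply Theorem~\ref{lower} to its centre. For $\theta_2>1/4$, large $T$ and some $H\in\mathcal F(\rho)$, its half-width is at least $c\rho(\theta_2T)/\sqrt T$ with probability at least $(1-\gamma)/2$. \hfill$\triangleleft$
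\end{rem}

The half-width will be a multiple of the norm of the residual. For $0<\delta\le2$ put
$$
\Pi=\mathrm{Id}-Q\,\Xi PD,\qquad\|z\|_\delta^2=\sum_j(1+4\pi^2\delta^2j^2)|z_j|^2 .
$$
The matrix $\Pi$ is a function of $\xi$, and $\|\Pi_{kj}\|_{(p)}\le C_p\br{k-j}^{-13}$. The next lemma says that a signal chosen independently of the input cannot be fitted well.

\begin{lem}\label{resid}
For every $\gamma>0$ there is $\kappa>0$ such that $\Pb\{\|\Pi z\|_\delta<\kappa\|z\|_\delta\}\le\gamma$ for all $\delta\in(0,2]$ and all non-random $z$ with $\|z\|_\delta<\infty$.
\end{lem}

\begin{proof}
Call $k$ a \emph{peak} if $z_k\ne0$ and $|z_l|\le|z_k|\br{l-k}^2$ for all $l$. If $z_j\ne0$, then a maximiser $k$ of $|z_k|\br{k-j}^{-2}$ is a peak, and $|z_j|\le|z_k|\br{k-j}^{-2}$. Put $r_k^2=\sum_j|\wh\omega(j-k)|^2|(\Pi z)_j|^2$. Then
\begin{equation}\label{peaks}
\|z\|_\delta^2\le C\sum_{\rm peaks}\br{\delta k}^2|z_k|^2,\qquad\sum_k\br{\delta k}^2r_k^2\le C\|\Pi z\|_\delta^2 .
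\end{equation}

Fix a peak $k$ and normalise $z$ so that $|z_k|=1$. Put
$$
h_0=\phi\sum_j(Dz)_je_j,\qquad h=h_0*(\omega e_k),\qquad\Psi=\sum_j\wh\omega(j-k)z_je_j .
$$
By (\ref{data}), $\Pi z=z-y(h_0)$. On $J$ we have $Y_h=(\chi Y_{h_0})*(\omega e_k)$, so Parseval's identity gives $\|Y_h-\Psi\|_{L_2(J)}\le r_k$.

Since $k$ is a peak, $\|(Dz)_j\|_{(2)}\le C\br{j-k}^2$. By Chebyshev's inequality, there is $A$, depending only on $\gamma$ and $\eps$, such that the event
$$
\Omega_A=\big\{|\xi_j|+|(Dz)_j|\le A\br{j-k}^3\text{ for all }j\big\}
$$
has probability at least $1-\gamma/4$. On this event $|\wh h_0(\lambda)|\le CA\br{\lambda-k}^3$ and $\|\wh h\|_\infty\le CA$. If also $r_k\le1/2$, then
$$
\Big|\sum_j\wh\chi(k-j)\xi_j\wh h_0(j)\Big|=|z_k-(\Pi z)_k|\ge\tfrac12 .
$$
The terms with $|j-k|>n$ contribute at most $1/4$, for some $n=n(A)$. Since $\wh\omega$ has no integer zeros, $|\wh h(j)|\ge c_A>0$ for some $j$ with $|j-k|\le n$. For this $j$ we have $m_j(\Psi/c_A)\le r_k/c_A$, with $M=\max(1,CA/c_A)$. By Lemma~\ref{ball} and a union bound over $j$, there is $t>0$, depending only on $\gamma$ and $\eps$, such that
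$$
\Pb\{r_k<t|z_k|\}\le\gamma/2\quad\text{for every peak }k .
$$
By Markov's inequality, with probability at least $1-\gamma$ the peaks with $r_k<t|z_k|$ carry at most half of the first sum in (\ref{peaks}). On this event (\ref{peaks}) gives $\|\Pi z\|_\delta\ge ct\|z\|_\delta$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{band}]
Fix $\theta'$ with $\max(\theta,1/5)<\theta'<1/4$, and let $\wt H_T$ be the estimator of Theorem~\ref{upper} for $\theta'$. For the residual we use a different time unit, $S=\theta'T/(1/4+3\eps)$, with $\eps$ so small that $(\alpha-\eps)S\ge\theta T$. Then $(1+2\eps)S\le T$ and $\delta=1/S\le2$. Hence
$$
\wt\rho=\|\Pi y(h)\|_\delta
$$
is computed from the record. We use the notation of Step~1 in the proof of Theorem~\ref{upper}. By (\ref{data}) and Lemma~\ref{inverse}(i), $\Pi y(h_1)=0$, so $\wt\rho=\|\Pi\eta\|_\delta$. Since $\|(\Pi\eta)_k\|_{(2)}\le C\sigma_k$, inequality (\ref{sig}) gives
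\begin{equation}\label{rhoup}
\E\,\wt\rho^{\,2}\le C\rho_H^2(\theta T).
\end{equation}

We now bound $\wt\rho$ from below. The variables $\eta_j^0$ depend only on the input in $[-1/2-\eps,1/2+\eps]$. So $\eta^1$ and $\eta$ have the same orthogonal projection on the input outside this interval. This projection is the sequence of Fourier coefficients of $\chi(t)\int_{|s|\ge1/2+\eps}h_2(t-s)\,dW(s)$. Apply Parseval's identity and keep only $1/4-2\eps\le|t|\le1/4-\eps$, where $\chi=1$. We obtain
$$
\mu^2:=\E\|\eta^1\|_\delta^2\ge\eps\int_{|u|\ge1/4+3\eps}(h^2+\delta^2h'^2)=\eps\rho_H^2(\theta'T).
$$
Suppose that $\mu>0$. As $\eta^1$ is a centred Gaussian element of a Hilbert space,
$$
\Pb\{\|\eta^1\|_\delta<t\mu\}\le e\,\E\exp\big(-\|\eta^1\|_\delta^2/(t\mu)^2\big)\le e(1+2t^{-2})^{-1/2}\le2t .
$$
Given $\xi$, the sequence $\Pi\eta^0$ is constant and $\Pi\eta^1$ is centred Gaussian. By the inequality of Anderson (1955), a shift does not increase the measure of a centred ball under a centred Gaussian law. Take $\kappa$ from Lemma~\ref{resid} for the level $\gamma/4$, and $t=\gamma/8$. Since $\eta^1$ is independent of $\Pi$, the lemma applies conditionally on $\eta^1$, and
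$$
\Pb\{\wt\rho<\kappa t\mu\}\le\Pb\{\|\Pi\eta^1\|_\delta<\kappa t\mu\}\le\gamma/4+2t=\gamma/2 .
$$
Thus $\rho_H(\theta'T)\le C_1\wt\rho$ with probability at least $1-\gamma/2$. This is also true if $\mu=0$.

By Theorem~\ref{upper}(II) and Chebyshev's inequality, $\|\wt H_T-H\|_{[a,b]}\le C_2\sqrt{(1+b-a)/T}\,\rho_H(\theta'T)$ with probability at least $1-\gamma/2$. The constants $C_1$ and $C_2$ depend only on $\theta$ and $\gamma$. In view of (\ref{rhoup}), the half-width $\wt w_T=C_1C_2\sqrt{(1+b-a)/T}\,\wt\rho$ has both required properties.
\end{proof}

\section{Examples of IRF components}

\subsection{Other controlled components}

\begin{expl}[\textbf{Any $\delta$-like family}]
Let $g_\Delta\in L_2(\R)$ have uniformly bounded Fourier transforms which tend to $1$ pointwise as $\Delta\to\infty$. Up to normalisation, this covers all the families admitted in (Blazhievska and Zaiats 2019). Let $\mathcal R_{T,\Delta}(\rho)$ be the corresponding minimax risk. Then, for $T\ge T_0$,
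$$
\limsup_{\Delta\to\infty}\mathcal R_{T,\Delta}(\rho)\le C\rho(\theta_1T)/\sqrt T .
$$
Indeed, $\int_s^tX\to W(t)-W(s)$ in mean square as $\Delta\to\infty$. Each $D_{kj}$ is an $L_4$-limit of bounded continuous functions of finitely many such increments within the record. So its conditional expectation $D^\Delta_{kj}$ given the record of $X$ tends to $D_{kj}$ in $L_4$. By Lemma~\ref{inverse}(ii), the numbers $d_j=\sum_k\|D_{kj}^\Delta-D_{kj}\|_{(4)}$ are uniformly bounded and each tends to zero.

Replace $D$ by $D^\Delta$ in (\ref{est}). The root mean square of the uniform norm of the change in $\wt h$ is at most
$$
\sum_jd_j\|y_j(h)\|_{(4)}\le C\|h\|_{1,2}\Big(\sum_jd_j^2\br j^{-2}\Big)^{1/2}.
$$
For fixed $T$ this tends to zero uniformly on $\mathcal F(\rho)$, which proves the claim. For the Bartlett window $g_\Delta(t)=\Delta\max(1-\Delta|t|,0)$ with $\Delta\ge1$, the lower bound of Theorem~\ref{main} holds too, by the last statement of Theorem~\ref{lower}. \hfill$\Diamond$
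\end{expl}

\begin{expl}[\textbf{A fixed kernel with bounded support}]
Exact recovery does not require $g$ to resemble the Dirac delta. Let $g\ne0$ be supported in $[-l,l]$ and $H$ in $[-L,L]$, where $l\le L$ and $T>4L+2l$. Put $L'=T/2-L$. The identity $g*Y=H*X$ on $[-L',L']$ involves only recorded values. It is the cross-relation of (Xu et al.\ 1995).

The operator $\mathcal Af=f*X=Y_{f*g}$ from $L_2[-L,L]$ to $L_2[-L',L']$ is a.~s.\ injective. To see this, take $S=4L'$ as the time unit, with $\eps$ so small that $\alpha S\ge L+l$. If $\mathcal Af=0$, then $y(f*g)=0$. By (\ref{data}) and Lemma~\ref{inverse}(i), $f*g=0$. As $\wh g$ is entire and not identically zero, $f=0$. By the spectral theorem,
$$
H=\lim_{s\downarrow0}(\mathcal A^*\mathcal A+s)^{-1}\mathcal A^*(g*Y)\quad\text{in }L_2[-L,L],\ \text{a.~s.}
$$
Here $\mathcal A^*(g*Y)$ is a cross-correlogram, and $\mathcal A^*\mathcal A$ is built from the auto-correlogram of $X$. \hfill$\Diamond$
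\end{expl}

\subsection{Unknown components}

\begin{expl}[\textbf{Polynomial decay and the sinc-kernel}]
If $\rho(u)=r\br u^{-\beta}$ with $\beta>0$, then $\mathcal R_T(\rho)$ is of the exact order $rT^{-\beta-1/2}$. The unstable kernels $\sin(\pi t)/(\pi t)$ and $(1-\cos\pi t)/(\pi t)$ of (Blazhievska and Zaiats 2019, Section~5.2) belong to such a class with $\beta=1/2$. For them, the uniform error of $\wt H_T$ and the width of the band in Theorem~\ref{band} are $O(1/T)$ in root mean square. \hfill$\Diamond$
\end{expl}

\begin{expl}[\textbf{Exponential decay}]
Let $\rho(u)=r\exp(-\beta u^s)$ with $r,\beta,s>0$. Letting $\theta_1$ and $\theta_2$ tend to $1/4$ in Theorem~\ref{main}, we get
$$
\lim_{T\to\infty}T^{-s}\log\mathcal R_T(\rho)=-\beta\,4^{-s}.
$$
For $s=1$ the minimax risk is $\exp(-\beta T/4+o(T))$. \hfill$\Diamond$
\end{expl}

\section{Concluding remarks}

In model (\ref{model}), the part of $H$ at lags below a quarter of the record length causes no unavoidable error. The remaining part acts as a noise, and its level can be read from the residual. This determines the minimax risk, the threshold for exact recovery, and the width of adaptive confidence bands.

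The critical case $T=4L$ of Corollary~\ref{exact} is left open. The estimator (\ref{est}) is designed for the proofs and not for computation, and we have not evaluated the constants, including the one in the half-width $\wt w_T$. Finally, the gain in the rate relies on the outputs being recorded without noise, as they are in model (\ref{model}). With output noise, Remark~\ref{noise} gives the rate $T^{-1/2}$, with a constant which for large $T$ depends on the noise level and not on $\|H\|_2$.

\section*{References}
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item Anderson, T. W. 1955. The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities. \emph{Proc. Amer. Math. Soc.} 6:170--176.
\item Blazhievska, I. 2020. Cumulant methods in the estimation of response functions in time-invariant linear systems. arXiv:2005.11774.
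\item Blazhievska, I., and V. Zaiats. 2018. Estimation of impulse response functions in two-output systems. \emph{Comm. Statist. Theory Methods}.
\item Blazhievska, I., and V. Zaiats. 2019. On cross-correlogram IRF's estimators of two-output systems in spaces of continuous functions. arXiv:1903.06446.
\item Boull\'e, N., D. Halikias, S. E. Otto, and A. Townsend. 2026. A zero-one law for one-shot system identification. arXiv:2607.15832.
\item Buldygin, V., F. Utzet, and V. Zaiats. 2004. Asymptotic normality of cross-correlogram estimates of the response function. \emph{Stat. Inference Stoch. Process.} 7:1--34.
\item Buldygin, V. V., and V. V. Zaiats. 1995. On asymptotic normality of estimates for correlation functions of stationary Gaussian processes in the space of continuous functions. \emph{Ukr. Mat. Zh.} 47:1485--1497.
\item Djehiche, B., O. Mazhar, and C. R. Rojas. 2021. Finite impulse response models: A non-asymptotic analysis of the least squares estimator. \emph{Bernoulli} 27:976--1000.
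\item Efron, B., and C. Stein. 1981. The jackknife estimate of variance. \emph{Ann. Statist.} 9:586--596.
\item Gassiat, E., and E. Gautherat. 1999. Speed of convergence for the blind deconvolution of a linear system with discrete random input. \emph{Ann. Statist.} 27:1684--1705.
\item Gill, R. D., and B. Y. Levit. 1995. Applications of the van Trees inequality: A Bayesian Cram\'er--Rao bound. \emph{Bernoulli} 1:59--79.
\item Goldenshluger, A. 1998. Nonparametric estimation of transfer functions: Rates of convergence and adaptation. \emph{IEEE Trans. Inform. Theory} 44:644--658.
\item H\"ormander, L. 1983. \emph{The Analysis of Linear Partial Differential Operators I}. Springer.
\item Koosis, P. 1988. \emph{The Logarithmic Integral I}. Cambridge University Press.
\item Kozachenko, Yu., and I. Rozora. 2015. On cross-correlogram estimators of impulse response functions. \emph{Teor. Imovir. Mat. Stat.} 93.
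\item Litvak, A. E., A. Pajor, M. Rudelson, and N. Tomczak-Jaegermann. 2005. Smallest singular value of random matrices and geometry of random polytopes. \emph{Adv. Math.} 195:491--523.
\item Ljung, L. 1999. \emph{System Identification: Theory for the User}. 2nd ed. Prentice Hall.
\item Low, M. G. 1997. On nonparametric confidence intervals. \emph{Ann. Statist.} 25:2547--2554.
\item Willems, J. C., P. Rapisarda, I. Markovsky, and B. De Moor. 2005. A note on persistency of excitation. \emph{Systems Control Lett.} 54:325--329.
\item Xu, G., H. Liu, L. Tong, and T. Kailath. 1995. A least-squares approach to blind channel identification. \emph{IEEE Trans. Signal Process.} 43:2982--2993.
\end{list}

\end{document}
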